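\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\p}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\DMS}{\ensuremath{\mathtt{DMS}}}
\newcommand{\GMS}{\ensuremath{\mathtt{GMS}}}
\newcommand{\LMS}{\ensuremath{\mathtt{LMS}}}
\newcommand{\naf}{\mathtt{not}\ }
\newcommand{\magic}{\mathtt{magic}}
\newcommand{\up}{\mathtt{up}}
\newcommand{\down}{\mathtt{down}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Down}{\mathit{Down}}
\newcommand{\var}{\mathtt{var}}
\newcommand{\fin}{\hfill$\Box$}

\begin{document}
\pagestyle{plain}

\title{Dynamic Magic Sets without Super-Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dynamic Magic Sets (\DMS) restrict the evaluation of an answer set program to
what a query needs under the choices made so far. Alviano and Faber proved
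\DMS\ correct for super-consistent programs, which have an answer set whatever
facts are added to them. An earlier method of Faber, Greco and Leone needs
only plain consistency, but excludes disjunction.

In this paper, both restrictions are removed for safe function-free programs.
A local extension of \DMS, seeded by the query alone, is proved to preserve
brave and cautious answers whenever the program is consistent with the given
database. Disjunction, odd cycles and constraints are all allowed. Which
constraints are examined depends on the truth values chosen, and this can
reduce exponentially many answer sets to two. A global extension, with more
seeds, needs no consistency assumption. Both take a set of predicates as a
parameter, and we determine exactly which sets suffice for all programs over a
given dependency graph. We also show that, contrary to earlier statements, an
odd-cycle-free disjunctive program need not be super-consistent, and that
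\DMS\ can fail on such a program.
\end{abstract}

\section{Introduction}

Answer Set Programming (ASP) describes problems by rules with disjunctive heads
and default negation~\cite{gl}. When a program is used for answering a query,
much of its instantiation often has no bearing on the result. The Magic Set
method~\cite{bmsu,br} avoids this work for Datalog: It adds predicates that
record which atoms a top-down evaluation would ask for, and lets rules fire
for those atoms only. Dynamic Magic Sets (\DMS)~\cite{afgl} carry the method
over to disjunctive programs with stratified negation. Their magic predicates
may differ between answer sets, so a choice made during the search can switch
off a part of the program.

Unrestricted negation is an obstacle, because a rule on which the query does
not depend can still eliminate answer sets. Two ways around it are known.
Faber, Greco and Leone~\cite{fgl} also pass bindings from the body to the head
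of certain \emph{dangerous} rules. Their method is correct for consistent
programs without disjunction. Alviano and Faber~\cite{af} allow disjunction and
leave \DMS\ as it is, but require the program to be \emph{super-consistent}.
This is a strong hypothesis. It is violated by every program containing a
constraint with a positive body, and testing it is $\Pi^P_3$-complete already
for propositional programs~\cite{afw}.

We give a dynamic rewriting that is correct for all consistent programs, and
hence on a class properly containing both of these. Programs are safe and
function-free throughout. The contributions are the following.

\begin{itemize}
\item We define a local rewriting \LMS\ and a global rewriting \GMS. Both
depend on a set of predicates called a \emph{cut}, and every program has a cut
that can be read off its dependency graph. We prove that \LMS\ preserves brave
and cautious answers on every database with which the program is consistent,
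and that \GMS\ preserves them on every database (Theorem~\ref{thm:main}). The
theorem of~\cite{af} is the case of the empty cut and no constraints, in which
both rewritings are \DMS.

\item We characterize the sets of predicates that make the rewritings correct
for all programs over a given dependency graph (Theorem~\ref{thm:graph}).
Breaking all odd cycles is not enough: We exhibit an odd-cycle-free program
without answer sets, which corrects a statement in~\cite{af,afw}. We also show
that, unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time rewriting that is
correct for all consistent propositional programs has the answer sets of \DMS\
on all super-consistent ones.

\item We give a fixed disjunction-free program and a query for which \LMS\ has
at most two answer sets on every input graph, while the part of the program
connected to the query through constraints can have exponentially many.
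\end{itemize}

\paragraph{Organization.} Section~\ref{sec:prelim} fixes the notation and
introduces cuts. Section~\ref{sec:magic} presents the rewritings and proves
them correct. Section~\ref{sec:cuts} deals with the choice of a cut, and
Section~\ref{sec:pruning} with the effect on the search space.
Section~\ref{sec:conclusion} concludes and discusses related work.

\section{Preliminaries}\label{sec:prelim}

We first review ASP, and then define the notion that takes the place of
super-consistency.

\subsection{ASP Syntax and Semantics}

Terms are variables or constants. A \emph{rule} $r$ has the form
\[
a_1\vee\dots\vee a_n \leftarrow b_1,\dots,b_j,\ \naf b_{j+1},\dots,\naf b_m
\qquad (n\ge 0,\ m\ge j\ge 0),
\]
where the $a_i$ and $b_i$ are atoms. We write $H(r)$, $B^+(r)$ and $B^-(r)$ for
its head atoms, positive body atoms and negated body atoms, and $B(r)$ for its
body. The rule is a \emph{constraint} if $n=0$, and a \emph{fact} if $n=1$ and
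$m=0$. All rules are \emph{safe}: Each variable of $r$ occurs in $B^+(r)$. A
\emph{program} $\p$ is a finite set of rules. A predicate is \emph{EDB} if it
occurs in the heads of facts only, and \emph{IDB} otherwise. A
\emph{database} $\F$ is a finite set of facts over the EDB predicates of $\p$.
A \emph{query} $\Q$ is an IDB atom; other queries can be expressed by adding a
rule.

Given $\p$, $\F$ and $\Q$, we instantiate all programs over one nonempty finite
set of constants containing those of $\p$, $\F$ and $\Q$. By safety, the answer
sets defined next do not depend on this set. A set $M$ of ground atoms
\emph{satisfies} a ground rule $r$ if $B^+(r)\not\subseteq M$ or
$(B^-(r)\cup H(r))\cap M\neq\emptyset$. It is a \emph{model} of $\p$ if it
satisfies the set $Ground(\p)$ of all instances of rules of $\p$. The
\emph{reduct} w.r.t.\ $M$ consists of the rules $H(r)\leftarrow B^+(r)$ with
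$r\in Ground(\p)$ and $B^-(r)\cap M=\emptyset$. If $M$ is a minimal model of
this reduct, it is an \emph{answer set}, written $M\in\AS(\p)$. No answer set
properly contains another. A program with an answer set is \emph{consistent}.
The \emph{brave} (\emph{cautious}) answers to $\Q$ are the ground instances of
$\Q$ belonging to some (every) answer set.

An \emph{external support} for $X\subseteq M$ w.r.t.\ $M$ is a ground rule $r$
such that
\[
B^+(r)\subseteq M\setminus X,\qquad B^-(r)\cap M=\emptyset,\qquad
\emptyset\neq H(r)\cap M\subseteq X .
\]
For a model $M$, these are exactly the rules whose reduct is violated by
$M\setminus X$. This gives the usual characterization by unfounded sets, which
we use without further reference.

\begin{proposition}[\cite{lrs}]
A set $M$ is an answer set of $\p$ if and only if it is a model of $\p$ and
each nonempty $X\subseteq M$ has an external support in $Ground(\p)$.
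\end{proposition}

\subsection{Super-Consistency and Cuts}

A program $\p$ is \emph{super-consistent}~\cite{af} if $\p\cup T$ is consistent
for each finite set $T$ of facts, IDB facts included. We require this property
only of what remains when the constraints are dropped and some predicates are
regarded as input. A \emph{$W$-atom} is an atom whose predicate is in $W$.

\begin{definition}[Cut]
Let $W$ be a set of IDB predicates of $\p$. The program $\p/W$ is obtained by
deleting the constraints and the rules whose head consists of $W$-atoms, and by
moving each $W$-atom $a$ in a remaining head to the body as $\naf a$. We call
$W$ a \emph{cut} of $\p$ if $\p/W$ is super-consistent.
\end{definition}

The set of all IDB predicates is always a cut, since it leaves facts only.
Smaller cuts are computed in Section~\ref{sec:cuts}. Deleting constraints
destroys no answer set, so the empty set is a cut of each super-consistent
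program. It is a cut of many other programs as well.

\begin{example}[Independent sets]\label{ex:run}
Let a graph be given by facts for $\mathtt{node}$ and $\mathtt{edge}$. The
answer sets of the following program $\p_{is}$ correspond to its independent
sets:
\[
\begin{array}{l}
\mathtt{in}(X)\leftarrow \mathtt{node}(X),\ \naf\mathtt{out}(X).\\
\mathtt{out}(X)\leftarrow \mathtt{node}(X),\ \naf\mathtt{in}(X).\\
\leftarrow \mathtt{edge}(X,Y),\ \mathtt{in}(X),\ \mathtt{in}(Y).
\end{array}
\]
The program is consistent for every graph, but not super-consistent. The empty
set is a cut (see Lemma~\ref{lem:tame}). We consider the query
$\Q_{is}=\mathtt{in}(v)$ for a node $v$. \fin
\end{example}

\section{Magic-Set Techniques}\label{sec:magic}

This section restates \DMS\ in a form that accommodates constraints, adds the
rules of the two extensions, and proves their correctness.

\subsection{Dynamic Magic Sets}

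An \emph{adornment} $\alpha$ of an atom $a=p(\bar t)$ marks each argument as
bound ($\mathtt b$) or free ($\mathtt f$). We write $\magic^\alpha(a)$ for the
atom with the new predicate $\magic\_p^\alpha$ and the bound arguments of $a$.
The atoms $\up^\alpha(a)$ and $\down^\alpha(a)$ are formed in the same way. The
new predicates, and the rules defining them, are called \emph{auxiliary}. Atoms
over the predicates of $\p$ are called \emph{original}.

Each constraint $r$ receives a \emph{label} $c_r(\bar X)$, where $c_r$ is a new
predicate and $\bar X$ lists the variables of $r$. Labels will be used only
inside magic atoms. The \emph{targets} of a rule are its head atoms or, for a
constraint, its label. In the definitions of the rewritings, different
occurrences of an atom in a rule count as different atoms.

Let $r\in\p$ be a rule other than an EDB fact, $h$ a target of $r$, and
$\alpha$ an adornment of $h$. A \emph{sideways information passing strategy}
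(SIPS) assigns to $(r,h,\alpha)$ a strict partial order $\prec$ on the atoms of
$r$ other than $h$, and an adornment $\beta(a)$ to each IDB atom $a$ among
them. Put $pre(a)=\{b\in B^+(r)\mid b\prec a\}$. Constants must be bound, and
each variable in a bound position of $a$ must occur in $pre(a)$ or in a bound
position of $h$. We fix an arbitrary SIPS. The \emph{seed}, the \emph{magic
rules} and the \emph{modified rules} are
\begin{gather}
\magic^{\alpha_\Q}(\Q). \label{r:seed}\\
\magic^{\beta(a)}(a)\leftarrow \magic^\alpha(h),\ pre(a). \label{r:magic}\\
H(r)\leftarrow \magic^\alpha(h),\
 \{\magic^{\beta(a)}(a)\mid a\in H(r),\,a\neq h\},\ B(r). \label{r:mod}
\end{gather}
Here $\alpha_\Q$ binds exactly the constants of $\Q$. There is a rule
(\ref{r:mod}) for each $(r,h,\alpha)$, and a rule (\ref{r:magic}) for each
$(r,h,\alpha)$ and each IDB atom $a\ne h$ of $r$.

Define inductively an auxiliary predicate to be \emph{reached} if it heads a
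rule all of whose auxiliary body predicates are reached. \emph{Trimming}
deletes the rules with an unreached auxiliary body predicate. It does not
change the answer sets. Indeed, in an answer set of either program, the atoms
with unreached predicates would form a set without external support. So there
are none, and the deleted rules have false bodies.

The program $\DMS(\Q,\p)$ of~\cite{af,afgl} is the trimmed union of
(\ref{r:seed})--(\ref{r:mod}) and the EDB facts of $\p$. The magic predicates
of labels are not reached in it. In Example~\ref{ex:run}, \DMS\ therefore makes
$\mathtt{in}(v)$ a brave answer even if $v$ carries a loop.

\subsection{Extending \DMS\ to Arbitrary Programs}

Let $W$ be a set of IDB predicates. The simple remedy is to ask for all
constraints and all $W$-atoms from the start.

\begin{definition}[Global rewriting]
$\GMS_W(\Q,\p)$ is the trimmed union of the EDB facts of $\p$, the rules
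(\ref{r:seed})--(\ref{r:mod}), and the facts
\begin{equation}
\magic\_p^{\mathtt{f\cdots f}}. \label{r:global}
\end{equation}
for each $p\in W$ and each label predicate $p$.
\end{definition}

If the program is known to be consistent, much of this work can be saved. Think
of an answer set $M_0$ that exists but is never computed. The evaluation of the
query assigns truth values to some atoms, possibly overriding those of $M_0$.
We record by $\up$ that an atom may have turned from false to true, and by
$\down$ the opposite. A constraint holds in $M_0$, so it has to be examined only
if one of its positive atoms may have gone up or one of its negated atoms may
have gone down.

The \emph{watched} predicates form the least set that contains $W$ and the IDB
predicates of all constraints, and that contains all IDB predicates of a rule
whenever it contains one of its head predicates. Atoms with a watched predicate
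are also called watched. Three groups of rules are added.

\smallskip\noindent\textbf{Detection.}
For each watched predicate $p$, let $a=p(\bar X)$ with distinct variables. For
each adornment $\alpha$ we take
\begin{gather}
\up^{\mathtt{b\cdots b}}(a)\leftarrow a. \label{r:up}\\
\down^\alpha(a)\leftarrow \magic^\alpha(a),\ [\naf a]. \label{r:down}
\end{gather}
The bracketed literal is present exactly when $\alpha$ contains no $\mathtt f$.

\smallskip\noindent\textbf{Propagation.}
For each rule $r$, watched atom $h\in H(r)$, other IDB atom $a$ of $r$,
adornment $\alpha$ of $a$, and direction $d\in\{\up,\down\}$, we take
\begin{equation}
e^{\gamma}(h)\leftarrow d^\alpha(a),\ E. \label{r:prop}
\end{equation}
Here $e=d$ if $a$ is in the positive body, and $e$ is the direction opposite to
$d$ if $a$ is in the negative body or in the head. The set $E$ is any set of
EDB atoms of $B^+(r)$, fixed for each such rule. The adornment $\gamma$ binds
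the constants, and the variables that occur in $E$ or in a bound position
of~$a$.

\smallskip\noindent\textbf{Activation.}
For each constraint $r$ with label $h$, IDB atom $a$ of $r$, and adornment
$\alpha$ of $a$, we take
\begin{equation}
\magic^\gamma(h)\leftarrow d^\alpha(a),\ E. \label{r:actc}
\end{equation}
Here $d=\up$ if $a$ is positive, $d=\down$ if $a$ is negated, and $E$ and
$\gamma$ are as above. For $a=p(\bar X)$ with $p\in W$ and distinct variables,
each $\alpha$, and both directions $d$, we take
\begin{equation}
\magic^\alpha(a)\leftarrow d^\alpha(a). \label{r:actw}
\end{equation}

\begin{definition}[Local rewriting]
$\LMS_W(\Q,\p)$ is the trimmed union of the EDB facts of $\p$ and the rules
(\ref{r:seed})--(\ref{r:mod}) and (\ref{r:up})--(\ref{r:actw}).
\end{definition}

Both rewritings are safe and do not depend on the database. If $\p$ has size
$n$ and predicates of arity at most $k$, they have size $O(2^kn^3)$. For labels,
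whose arity may exceed $k$, note that a constraint with $m$ atoms gives rise to
at most $2^km+1$ reached adornments. If $W=\emptyset$ and $\p$ has no
constraints, then nothing is watched, and both rewritings are $\DMS(\Q,\p)$.

\begin{example}\label{ex:lms}
We continue Example~\ref{ex:run}, with empty orders $\prec$ and all arguments
bound. We choose $E=\emptyset$ in (\ref{r:prop}) and
$E=\{\mathtt{edge}(X,Y)\}$ in (\ref{r:actc}). With adornments omitted,
$\LMS_\emptyset(\Q_{is},\p_{is})$ consists of the seed $\mathtt{magic\_in}(v)$,
the rules
\[
\begin{array}{l}
\mathtt{in}(X)\leftarrow\mathtt{magic\_in}(X),\ \mathtt{node}(X),\ \naf\mathtt{out}(X).\\
\mathtt{magic\_out}(X)\leftarrow\mathtt{magic\_in}(X).\\
\mathtt{up\_in}(X)\leftarrow\mathtt{in}(X).\qquad
\mathtt{down\_in}(X)\leftarrow\mathtt{magic\_in}(X),\ \naf\mathtt{in}(X).\\
\mathtt{up\_in}(X)\leftarrow\mathtt{down\_out}(X).\qquad
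\mathtt{down\_in}(X)\leftarrow\mathtt{up\_out}(X).
\end{array}
\]
the same six rules with $\mathtt{in}$ and $\mathtt{out}$ exchanged, and
\[
\begin{array}{l}
\mathtt{magic\_c}(X,Y)\leftarrow\mathtt{up\_in}(X),\ \mathtt{edge}(X,Y).\\
\mathtt{magic\_c}(X,Y)\leftarrow\mathtt{up\_in}(Y),\ \mathtt{edge}(X,Y).\\
\mathtt{magic\_in}(X)\leftarrow\mathtt{magic\_c}(X,Y).\qquad
\mathtt{magic\_in}(Y)\leftarrow\mathtt{magic\_c}(X,Y).\\
\leftarrow\mathtt{magic\_c}(X,Y),\ \mathtt{edge}(X,Y),\ \mathtt{in}(X),\ \mathtt{in}(Y).
\end{array}
\]
An edge is examined only if one of its ends has been put into the set. \fin
\end{example}

Unlike the magic rules, the propagation rules must not be conditional on IDB
atoms, because the values of these atoms in $M_0$ are unknown.

\begin{example}
The query $g$ is not a brave answer for the consistent program
\[
a\vee a'.\qquad b\vee b'.\qquad h\leftarrow a,b.\qquad \leftarrow\naf h.\qquad
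g\leftarrow\naf a,\ \naf b.
\]
Suppose that the rules (\ref{r:prop}) deriving $\down(h)$ had the bodies
$\down(a),b$ and $\down(b),a$. Choosing $a'$ and $b'$ would then derive $g$
without activating the constraint. \fin
\end{example}

\subsection{Query Equivalence Results}

Fix $\p$, $\Q$, a set $W$ of IDB predicates and a database $\F$. Let $\p'$ be
either rewriting, taken before trimming, and put $\Pi=Ground(\p\cup\F)$ and
$\Pi'=Ground(\p'\cup\F)$. In each answer set of $\Pi$ or $\Pi'$, the true EDB
atoms are exactly the EDB facts.

The proof of completeness adapts the killed atoms and magic variants
of~\cite{af,afgl}. The main new step is in the proof of soundness
(Lemma~\ref{lem:splice}).

\begin{definition}[Relevant and killed atoms]
Let $N$ be a set of ground atoms. A ground IDB atom or label $a$ is
\emph{covered} in $N$ if $\magic^\alpha(a)\in N$ for some $\alpha$. An original
ground atom is \emph{relevant} in $N$ if it is EDB or covered. It is
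\emph{killed} in $N$ if it is relevant and does not belong to $N$.
\end{definition}

\begin{lemma}\label{lem:rel}
Let $N$ satisfy all instances of (\ref{r:magic}), and let $r\in\Pi$ have a
target covered in $N$.
\begin{enumerate}
\item[(a)] If $B^+(r)\not\subseteq N$, then some atom of $B^+(r)$ is killed in $N$.
\item[(b)] If $B^+(r)\subseteq N$, then all atoms of $r$ are relevant in $N$,
and some modified rule for $r$ in $\Pi'$ has its positive body in $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $r=r_0\vartheta$, where $r_0\in\p$ has a target $h$ with
$\magic^\alpha(h)\vartheta\in N$. Consider the rules generated for
$(r_0,h,\alpha)$. For (a), take a $\prec$-minimal $b\in B^+(r_0)$ with
$b\vartheta\notin N$. Either $b$ is EDB, or the body of its magic rule is true
in $N$ under $\vartheta$. So $b\vartheta$ is relevant, and hence killed. In
case (b), the bodies of all these magic rules are true under $\vartheta$, so
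their heads belong to $N$. \fin
\end{proof}

\begin{definition}[Magic variant]
For $M\in\AS(\Pi)$, let $\var(M)$ be the least set $V$ such that
\begin{enumerate}
\item[(V1)] $V$ contains each atom of $M$ that is relevant in $V$, and
\item[(V2)] $V$ contains the head of each auxiliary rule $\rho\in\Pi'$ with
$B^+(\rho)\subseteq V$ and $B^-(\rho)\cap M=\emptyset$.
\end{enumerate}
\end{definition}

Both conditions are monotone closure conditions, so $\var(M)$ exists. Its
original atoms are exactly the atoms of $M$ that are relevant in it. The seed
makes all instances of $\Q$ relevant, so $M$ and $\var(M)$ agree on them.

\begin{lemma}\label{lem:complete}
If $M\in\AS(\Pi)$, then $\var(M)\in\AS(\Pi')$.
\end{lemma}
\begin{proof}
We first show that $V=\var(M)$ is a model of $\Pi'$. It contains the EDB facts
by (V1). The only auxiliary rules with negation are of the form (\ref{r:down}).
If the positive body of such a rule is in $V$, then its negated atom is
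relevant and has the same value in $V$ and in $M$. Hence $V$ satisfies all
auxiliary rules by (V2). Suppose that a modified rule for $r\in\Pi$ has a true
body in $V$. By Lemma~\ref{lem:rel}(b), all atoms of $r$ are relevant, so $V$
and $M$ agree on them. As $M$ satisfies $r$, the head $H(r)$ meets $V$.

Now let $N\subseteq V$ be a model of the reduct of $\Pi'$ w.r.t.\ $V$. We show
that $N$ has the properties (V1) and (V2), which gives $N=V$. Only original
atoms are negated in $\Pi'$, and the original atoms of $V$ lie in $M$. Thus
each rule whose negative body avoids $M$ contributes to the reduct. This
yields (V2).

If (V1) fails, then the set $X$ of atoms of $M$ killed in $N$ is nonempty. It
contains no EDB atom, because $N$ contains the EDB facts. Let $r\in\Pi$ be an
external support for $X$ w.r.t.\ $M$. Its head meets $X$, so it has a target
covered in $N$. Since $B^+(r)\subseteq M\setminus X$, no atom of $B^+(r)$ is
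killed in $N$. By Lemma~\ref{lem:rel}, some modified rule for $r$ has its
positive body in $N$. Its negative body avoids $M$, so some $a\in H(r)$ belongs
to $N$. Then $a\in H(r)\cap M\subseteq X$, contradicting
$X\cap N=\emptyset$. \fin
\end{proof}

For soundness we use partial interpretations that justify their own truth
values. They are close to the cyclic strong covers of Johnson~\cite{johnson}.

\begin{definition}[Certificate]
Let $T$ and $K$ be disjoint sets of original ground atoms. The pair $(T,K)$
\emph{settles} $r\in\Pi$ if $B^+(r)\cap K\ne\emptyset$ or
$(B^-(r)\cup H(r))\cap T\neq\emptyset$. It is a \emph{certificate} if
\begin{enumerate}
\item[(C1)] it settles each $r\in\Pi$ with $H(r)\cap K\neq\emptyset$, and
\item[(C2)] for each nonempty $X\subseteq T$ there is $r\in\Pi$ with
$H(r)\cap X\neq\emptyset$, $H(r)\subseteq X\cup K$,
$B^+(r)\subseteq T\setminus X$ and $B^-(r)\subseteq K$.
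\end{enumerate}
A certificate is \emph{full} if it settles all constraints of $\Pi$ and
$T\cup K$ contains all ground $W$-atoms.
\end{definition}

\begin{lemma}\label{lem:cert}
Let $M'\in\AS(\Pi')$. Let $T$ be the set of original atoms of $M'$, and $K$ the
set of atoms killed in $M'$. Then $(T,K)$ is a certificate, and it settles each
constraint whose label is covered in $M'$.
\end{lemma}
\begin{proof}
Let $r\in\Pi$ have a covered target. By Lemma~\ref{lem:rel}, either $B^+(r)$
meets $K$, or a modified rule for $r$ has its positive body in $M'$. In the
second case $B^-(r)\cup H(r)$ meets $T$, since $M'$ satisfies that rule. So $r$
is settled. This proves the claim on constraints. It also proves (C1): A head
atom in $K$ cannot be an EDB fact, and is therefore covered.

For (C2), take an external support in $\Pi'$ for the nonempty set
$X\subseteq T$. If it is an EDB fact, we are done. Otherwise it is a modified
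rule for some $r\in\Pi$, and its body is true in $M'$. By
Lemma~\ref{lem:rel}(b), each atom of $r$ outside $M'$ is in $K$. So $r$ is as
required. \fin
\end{proof}

For \GMS\ this certificate is already full. For \LMS\ we complete it with the
part of an arbitrary answer set that the changes cannot have reached.

\begin{lemma}\label{lem:splice}
Let $\p'$ be the local rewriting, and let $M'$, $T$ and $K$ be as in
Lemma~\ref{lem:cert}. If $\Pi$ is consistent, then there is a full certificate
$(T^*,K^*)$ with $T\subseteq T^*$ and $K\subseteq K^*$.
\end{lemma}
\begin{proof}
Take $M_0\in\AS(\Pi)$. Let $A$ be the set of ground atoms that are watched or
EDB. Let $\Up$ be the set of atoms $a$ with $\up^\alpha(a)\in M'$ for some
$\alpha$, and define $\Down$ likewise. Neither set contains an EDB atom. Put
\[
T_0=(A\cap M_0)\setminus\Down,\qquad K_0=(A\setminus M_0)\setminus\Up .
\]
Call $r\in\Pi$ \emph{applicable} if all EDB atoms of $B^+(r)$ are facts. A rule
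that is not applicable has a positive body atom in $K_0$, and so is settled by
$(T_0,K_0)$.

Let $r$ be applicable and $h\in H(r)$ watched, and put
$O=B^-(r)\cup(H(r)\setminus\{h\})$. All atoms of $r$ lie in $A$. Since $M'$
satisfies (\ref{r:prop}),
\begin{align}
h\notin\Up &\ \Longrightarrow\ B^+(r)\cap\Up=\emptyset\text{ and }O\cap\Down=\emptyset,\label{e:u}\\
h\notin\Down &\ \Longrightarrow\ B^+(r)\cap\Down=\emptyset\text{ and }O\cap\Up=\emptyset.\label{e:d}
\end{align}

\emph{Step 1: $(T_0,K_0)$ satisfies (C1).} Let $r$ be applicable and
$h\in H(r)\cap K_0$. As $h\notin M_0$, the rule is not an EDB fact, so $h$ is
watched. Since $M_0$ satisfies $r$, some atom of $B^+(r)$ is outside $M_0$, or
some atom of $O$ is in $M_0$. By (\ref{e:u}), this atom is in $K_0$ in the
first case and in $T_0$ in the second. So $r$ is settled.

\emph{Step 2: $(T_0,K_0)$ satisfies (C2).} Let $X\subseteq T_0$ be nonempty,
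and let $r$ be an external support for $X$ w.r.t.\ $M_0$. If $r$ is an EDB
fact, we are done. Otherwise pick $h\in H(r)\cap X$. This atom is watched and
not in $\Down$, and $r$ is applicable. By (\ref{e:d}),
$B^+(r)\subseteq T_0\setminus X$. The atoms of $B^-(r)$ and of
$H(r)\setminus X$ belong to $O$ and are outside $M_0$. By (\ref{e:d}) again,
they are in $K_0$.

\emph{Step 3: $(T^*,K^*)=(T\cup T_0,K\cup K_0)$ is a certificate.} The watched
atoms of $T$ are in $\Up$ by (\ref{r:up}), and those of $K$ are in $\Down$ by
(\ref{r:down}). On EDB atoms, $M'$ and $M_0$ agree. Hence
$T\cap K_0=K\cap T_0=\emptyset$, and $T^*$ and $K^*$ are disjoint. Condition
(C1) is inherited from the two pairs. For (C2), let $X\subseteq T^*$ be
nonempty. If $X$ meets $T$, the rule that $(T,K)$ provides for $X\cap T$ also
serves for $X$. Otherwise $X\subseteq T_0$, and the rule from Step~2 serves.

\emph{Step 4: This certificate is full.} A $W$-atom in $\Up\cup\Down$ is
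covered by (\ref{r:actw}), and so lies in $T\cup K$. Any other $W$-atom lies in
$T_0\cup K_0$. A constraint with a covered label is settled by $(T,K)$. It
remains to consider an applicable constraint $r$ whose label is not covered.
Its atoms lie in $A$, and (\ref{r:actc}) gives
$B^+(r)\cap\Up=B^-(r)\cap\Down=\emptyset$. Since $M_0$ satisfies $r$, either
$B^+(r)$ meets $K_0$ or $B^-(r)$ meets $T_0$. \fin
\end{proof}

The cut is needed only in the next lemma. The idea of adding the true atoms to
the program as facts is taken from~\cite{af}.

\begin{lemma}\label{lem:extend}
If $W$ is a cut and $(T,K)$ is a full certificate, then there is
$M\in\AS(\Pi)$ with $T\subseteq M$ and $K\cap M=\emptyset$.
\end{lemma}
\begin{proof}
Since $W$ is a cut, $\Sigma=Ground((\p/W)\cup\F\cup T)$ has an answer set $M$,
and $T\subseteq M$. Apart from the facts $T$, the program $\Sigma$ consists of
one rule $\hat r$ for each $r\in\Pi$ having a head atom that is not a $W$-atom.
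We have $H(\hat r)\subseteq H(r)$, $B^+(\hat r)=B^+(r)$ and
$B^-(\hat r)\cup H(\hat r)=B^-(r)\cup H(r)$.

Suppose that $M\cap K\neq\emptyset$. An external support for this set in
$\Sigma$ is not a fact of $T$, so it is some $\hat r$. The head of $r$ meets
$K$, so $(T,K)$ settles $r$ by (C1). However, $B^+(\hat r)\subseteq M\setminus K$
avoids $K$. Moreover, $B^-(\hat r)\cup H(\hat r)$ meets $M$ only within $K$,
and so avoids $T$. This contradiction shows $M\cap K=\emptyset$.

It follows that $M$ satisfies every settled rule. The constraints are settled.
So is each rule whose head is a nonempty set of $W$-atoms, because such a head
meets $T$ or $K$. Any other $r\in\Pi$ is satisfied because $\hat r$ is. Thus
$M$ is a model of $\Pi$.

Let $X\subseteq M$ be nonempty. If $X$ meets $T$, the rule given by (C2) for
$X\cap T$ is an external support for $X$ w.r.t.\ $M$. Otherwise an external
support for $X$ in $\Sigma$ has the form $\hat r$. The atoms moved from $H(r)$
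to the body are then false in $M$, so $r$ is an external support for $X$ in
$\Pi$. \fin
\end{proof}

Putting the lemmas together gives the main result.

\begin{theorem}\label{thm:main}
Let $\p$ be a program, $W$ a cut of $\p$, $\Q$ a query and $\F$ a database.
Suppose that
\begin{enumerate}
\item[(i)] $\p'=\LMS_W(\Q,\p)$ and $\p\cup\F$ is consistent, or
\item[(ii)] $\p'=\GMS_W(\Q,\p)$.
\end{enumerate}
Then
\[
\AS(\p'\cup\F)=\{\var(M)\mid M\in\AS(\p\cup\F)\}.
\]
In particular, $\Q$ has the same brave answers and the same cautious answers
over $\p'\cup\F$ as over $\p\cup\F$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:complete} gives one inclusion. For the other, let
$M'\in\AS(\Pi')$, and let $(T,K)$ be its certificate from
Lemma~\ref{lem:cert}. In case (i), it is contained in a full certificate by
Lemma~\ref{lem:splice}. In case (ii), it is full because of the facts
(\ref{r:global}). Lemma~\ref{lem:extend} yields $M\in\AS(\Pi)$ with
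$T\subseteq M$ and $K\cap M=\emptyset$.

With respect to this $M$, the set $M'$ has property (V1) because
$K\cap M=\emptyset$. It has property (V2) because $T\subseteq M$ and $M'$ is a
model of $\Pi'$. Hence $\var(M)\subseteq M'$. Both are answer sets of $\Pi'$, so
they are equal. The last claim holds since $M$ and $\var(M)$ agree on the
instances of $\Q$. \fin
\end{proof}

For a super-consistent program without constraints we may take $W=\emptyset$,
and the theorem becomes the correctness theorem of~\cite{af}. The hypothesis in
(i) does not involve the query, so it needs to be established only once for a
database.

\section{Computing a Cut}\label{sec:cuts}

The \emph{dependency graph} $G(\p)$ has the predicates of $\p$ as vertices. It
has a positive (negative) arc from $p$ to $q$ if some rule has $p$ in its head
and $q$ in its positive (negative) body. A walk or cycle is \emph{odd} if it
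has an odd number of negative arcs. In the absence of disjunction and
constraints, a program without odd cycles is consistent~\cite{dung}. It is
stated in~\cite{af,afw}, for these same dependencies, that odd-cycle-free
programs are super-consistent also in the presence of disjunction. This is not
the case.

\begin{example}\label{ex:even}
A model is \emph{supported} if each of its atoms is the only true head atom of
some rule with a true body. Answer sets are supported. The program
\[
\begin{array}{lll}
a\vee b.\qquad & a\leftarrow\naf d.\qquad & b\leftarrow\naf c.\\
c\vee d. & c\leftarrow\naf a. & d\leftarrow\naf b.
\end{array}
\]
has just one cycle, with four negative arcs. In a supported model, $a$ and $b$
cannot both be true, since $c$ and $d$ would both have to be false. Likewise,
$c$ and $d$ cannot both be true. So exactly one atom of each pair is true. If
$a$ is true, then $b$ is false, $d$ is true, $c$ is false, and $b$ is true. If
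$b$ is true, then $a$ is false, $c$ is true, $d$ is false, and $a$ is true.
Hence there is no supported model, and no answer set.

Now add the rules
\begin{equation}\label{e:switch}
x\leftarrow\naf y.\qquad y\leftarrow\naf x.\qquad a\leftarrow\naf x.
\end{equation}
There is still no odd cycle, and $\{y,a,b,d\}$ is an answer set. By the argument
above, no supported model contains $x$. For the query $x$, however, \DMS\
retains only the first two rules of (\ref{e:switch}), and makes $x$ a brave
answer. \fin
\end{example}

To detect this second source of inconsistency, we include in $G(\p)$ an
undirected \emph{link} between the predicates of any two atom occurrences in
the same head. A link may be a loop. \emph{Components} are the strongly
connected components with respect to the arcs alone. A component without odd
cycles splits uniquely into two \emph{sides}, one possibly empty, such that an
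arc within the component is negative exactly if it changes sides. Indeed, all
walks from a fixed vertex of the component to a given one have the same parity.

\begin{definition}[Critical component]
A component is \emph{critical} if it contains an odd cycle, or if each of its
two sides contains both ends of some link.
\end{definition}

The last step of the next proof is a signing argument. The idea of confining
disjunction to one side of a signing is due to Turner~\cite{turner}; see
also~\cite{km}.

\begin{lemma}\label{lem:tame}
A program without constraints and without critical components is
super-consistent.
\end{lemma}
\begin{proof}
Adding facts creates no arcs or links, so it suffices to prove consistency.
Number the components $C_1,\dots,C_m$ so that no arc leads to a component of
larger index. Let $D_i$ and $N_i$ be the sides of $C_i$, where $N_i$ contains
no link.

For each ground rule, let $C_i$ be the last component met by its head. If the
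head has $D_i$-atoms, keep these. Otherwise keep its $N_i$-atom, which is
unique. Move all other head atoms to the negative body. This preserves models,
and an external support in the new program comes from one in the old. So it
suffices to find an answer set of the new program.

A new rule with its head in $C_i$ mentions only $C_1,\dots,C_i$. Its positive
body atoms in $C_i$ are on the side of its head, and its negated atoms in $C_i$
are on the other side. By the splitting theorem~\cite{lt}, an answer set is
obtained by choosing, for $i=1,\dots,m$ in turn, an answer set of the rules for
$C_i$ simplified by the truth values chosen before. These simplified rules form
a program $\Pi_D\cup\Pi_N$, divided according to the side of the head, and
$\Pi_N$ has no disjunction.

We denote reducts by superscripts. For a set $X$ of $D_i$-atoms, let $\nu(X)$
be the least model of $\Pi_N^X$. The map $\nu$ reverses inclusions. Choose $X$
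minimal among the sets of $D_i$-atoms that are a model of $\Pi_D^{\nu(X)}$; the
set of all $D_i$-atoms is such a set. Let $X'\subseteq X$ be a model of
$\Pi_D^{\nu(X)}$. Since $\nu(X')\supseteq\nu(X)$, we have
$\Pi_D^{\nu(X')}\subseteq\Pi_D^{\nu(X)}$, and so $X'=X$ by minimality. The
reduct of $\Pi_D\cup\Pi_N$ w.r.t.\ $X\cup\nu(X)$ is
$\Pi_D^{\nu(X)}\cup\Pi_N^X$, whose two parts share no atom. Thus
$X\cup\nu(X)$ is a minimal model of it. \fin
\end{proof}

No weaker condition on the graph suffices. This is a disjunctive counterpart of
the characterization of structural totality by Papadimitriou and
Yannakakis~\cite{py}. Let $G$ be a finite graph with signed arcs and links. A
program $\p$ is \emph{over} $G$ if $G(\p)$ is a subgraph of $G$; arities are
not prescribed by $G$. When a set $W$ of vertices is applied to $\p$, members
that are not IDB predicates of $\p$ are ignored.

\begin{theorem}\label{thm:graph}
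For a set $W$ of vertices of $G$, the following are equivalent.
\begin{enumerate}
\item[(a)] The graph $G-W$, obtained by deleting $W$, has no critical component.
\item[(b)] $W$ is a cut of every program over $G$.
\item[(c)] $\GMS_W$ preserves brave and cautious answers for all programs over
$G$, all queries and all databases.
\item[(d)] $\LMS_W$ preserves brave and cautious answers for all programs over
$G$, all queries and all databases with which the program is consistent.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a), and let $\p$ be over $G$. In $G(\p/W)$, a predicate of $W$ has no
outgoing arc, and so forms a component that is not critical. Any other
component $C'$ is a subgraph of a component $C$ of $G-W$. It has no odd cycle,
and its sides are its intersections with the sides of $C$. So it is not
critical either, and Lemma~\ref{lem:tame} gives (b). By
Theorem~\ref{thm:main}, (b) implies (c) and (d).

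Now let $C$ be a critical component of $G-W$. We refute both (c) and (d). All
predicates are taken to be unary. We choose a propositional \emph{template},
and identify its atoms with ground atoms that have predicates in $C$ and
pairwise different constants.
\begin{itemize}
\item If $C$ has an odd cycle, the template consists of $a\leftarrow\naf a$ and
(\ref{e:switch}). All three atoms get the same predicate from that cycle.
\item Otherwise it consists of the nine rules of Example~\ref{ex:even}. The
predicates of $a,b$ are the ends of a link in one side, and those of $c,d$ are
the ends of a link in the other side. The atom $y$ gets the predicate of $a$,
and $x$ that of $c$.
\end{itemize}
Either template has a supported model, but none containing $x$.

For each template rule $u\leftarrow\naf w$, there is an odd walk
$p_0,\dots,p_k$ in $C$ from the predicate of $u$ to that of $w$. Put $u_0=u$
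and $u_k=w$. For $0<i<k$, let $u_i$ be an atom with predicate $p_i$ and a new
constant. Replace the rule by the chain of rules $u_{i-1}\leftarrow u_i$ or
$u_{i-1}\leftarrow\naf u_i$ $(1\le i\le k)$, according to the signs of the
arcs. The result is a ground program $\p$ over $G$.

Each inner atom of a chain has a single defining rule. In a supported model,
the first rule of the chain therefore has a true body exactly if $w$ is false.
So the supported models of $\p$ correspond to those of the template. Each chain
contains a negation, so the positive dependencies between ground atoms are
acyclic. Consequently each supported model $M$ is an answer set: A nonempty
$X\subseteq M$ contains an atom that does not depend positively on any atom of
$X$, and the rule supporting this atom is an external support for $X$. Thus
$\p$ is consistent, and $x$ is not a brave answer.

As $\p$ has no constraints and no predicate from $W$, both rewritings are
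$\DMS(x,\p)$. Let $\p_0$ consist of the two chains between $x$ and $y$. It has
an answer set containing $x$. By Lemma~\ref{lem:complete}, $\DMS(x,\p_0)$ has
an answer set $V$ containing $x$. All arguments are constants, and hence bound,
so only atoms of $\p_0$ are covered in $V$. The rules of $\p\setminus\p_0$ have
no head atom in $\p_0$. Every further rule of $\DMS(x,\p)$ therefore has a
magic body atom that is false in $V$. So $V$ is an answer set of $\DMS(x,\p)$,
and both rewritings make $x$ a brave answer. \fin
\end{proof}

In particular, the union of the critical components of $G(\p)$ is a cut of
$\p$. It is computable in time linear in the size of $G(\p)$. Predicates can
then be removed from it one at a time, as long as (a) continues to hold. For
the nine rules of Example~\ref{ex:even}, the set $\{a\}$ is a cut. In
$\LMS_{\{a\}}$, choosing $x$ derives $\up(x)$, $\down(a)$ and $\magic(a)$,
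which brings in the six rules that \DMS\ had missed.

This procedure may return a nonempty cut for a super-consistent program. Some
deviation from \DMS\ on such programs cannot be avoided efficiently.

\begin{proposition}
Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time rewriting of
propositional programs and queries into propositional programs both preserves
brave answers on all consistent programs and has the same answer sets as \DMS\
on all super-consistent programs.
\end{proposition}
\begin{proof}
Let $\varphi$ be a set of nonempty clauses over $y_1,\dots,y_n$. We regard
literals as atoms and write $\bar l$ for the complement of $l$. Let
$\p_\varphi$ consist of
\[
q\vee q'.\qquad s\leftarrow q,\ \naf u.\qquad y_i\vee\bar y_i\leftarrow s.\qquad
s\leftarrow y_i.\qquad s\leftarrow\bar y_i.
\]
for $1\le i\le n$, and of $u\leftarrow\bar l_1,\dots,\bar l_k$ for each clause
$l_1\vee\dots\vee l_k$. It is consistent, as $\{q'\}$ is an answer set.

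Let $M$ be an answer set containing $q$. Then $u\notin M$, since otherwise
$\{q\}$ would be a smaller model of the reduct. Hence $s\in M$, and $M$
contains a literal for each variable. As $u\notin M$, these literals include a
satisfying assignment. So $q$ is a brave answer only if $\varphi$ is
satisfiable.

Next, let $L$ be the set of literals of a satisfying assignment. We claim that
$\p_\varphi\cup T$ is consistent for each set $T$ of facts. Atoms not occurring
in $\p_\varphi$ can be disregarded. If $T\subseteq\{q'\}$, then $\{q'\}$ is an
answer set. If $q\in T\subseteq\{q,q'\}$, then $T\cup\{s\}\cup L$ is one.
Otherwise $T$ contains $s$, $u$ or a literal. Take a minimal model of the
negation-free rules of $\p_\varphi\cup T$. It contains $s$ or $u$, so it also
satisfies the one remaining rule, and is an answer set.

The program $\DMS(q,\p_\varphi)$ stems from the first rule alone, and has the
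answer set $M^*=\{q,\magic(q),\magic(q')\}$. For a rewriting with both
properties, $M^*$ is thus an answer set of the rewritten program exactly if
$\varphi$ is satisfiable. Checking an answer set of a propositional program is
in coNP, so $\mathrm{NP}=\mathrm{coNP}$ follows. \fin
\end{proof}

\section{Effect on the Search Space}\label{sec:pruning}

Under the hypotheses of Theorem~\ref{thm:main}, the rewritten program never has
more answer sets than the original one. The running example shows that it can
have exponentially fewer, even if constraints connect all of the data.

\begin{proposition}
For every graph and every node $v$, the program of Example~\ref{ex:lms} has at
most two answer sets. In each of them, all relevant IDB atoms concern $v$ or a
neighbour of $v$.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to compute $\var(M)$ for the answer set
$M$ of an independent set $I$. For a node $w$, put
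\[
S_w=\{\mathtt{magic\_in}(w),\ \mathtt{magic\_out}(w),\ \mathtt{out}(w),\
\mathtt{up\_out}(w),\ \mathtt{down\_in}(w)\}.
\]
If $v\notin I$, then $\var(M)$ consists of the database and $S_v$. If $v\in I$,
then no neighbour of $v$ is in $I$. In this case $\var(M)$ consists of the
database, the set $S_v$ with $\mathtt{in}$ and $\mathtt{out}$ exchanged, the
$\mathtt{magic\_c}$ atoms of the edges at $v$, and the sets $S_w$ for the
neighbours $w$ of $v$. No further edge is activated, since $S_w$ does not
contain $\mathtt{up\_in}(w)$. So $\var(M)$ depends only on whether
$v\in I$. \fin
\end{proof}

The modules of~\cite{fgl}, with constraints written as odd cycles, and the
merged splitting sets of~\cite{mg} pass from one atom of a constraint to all
others regardless of truth values. Here they contain the whole connected
component of $v$. On a path with $n$ nodes, that part of the program has at
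least $2^{n/2}$ answer sets. This comparison concerns answer sets and relevant
atoms. It does not bound the instantiation that a grounder produces for \LMS.

\section{Conclusion}\label{sec:conclusion}

We have shown that dynamic magic sets do not depend on super-consistency. For
safe function-free programs with disjunction, negation and constraints, \LMS\
preserves query answers under plain consistency, and \GMS\ preserves them
unconditionally. Both need a cut, and the cuts guaranteed by the dependency
graph are exactly the sets whose removal leaves no critical component. We have
not implemented the rewritings, and it remains to be measured when the pruning
outweighs the cost of the additional rules.

We close with the relation to earlier work. Passing bindings from bodies to
heads under a consistency assumption goes back to Faber, Greco and
Leone~\cite{fgl}. \LMS\ differs in handling disjunction, in tracking the
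direction of a possible change, and in letting such a change activate only
constraints and atoms of the cut. Reusing the unaffected part of an old
solution, as in Lemma~\ref{lem:splice}, is also familiar from abstract
argumentation~\cite{ljk}. The idea behind \GMS, to add all sources of
inconsistency to the query, is used in goal-directed solvers (see~\cite{mg})
and, for constraints, in the magic sets of~\cite{acs}.
Theorem~\ref{thm:graph} says what has to be added in the presence of
disjunction. The dynamic consistency checking of Marple and Gupta~\cite{mg}
assumes consistency as \LMS\ does, but is a top-down procedure on ground
disjunction-free rules. For positive disjunctive programs with constraints,
Greco et al.~\cite{ggtz} give a rewriting that is complete for brave and sound
for cautious reasoning, and a costlier algorithm for exact answers. Among later
rewritings, the one in~\cite{alvz} concerns stratified programs, and static
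filtering~\cite{hk} pushes conditions that do not depend on the choices made
during the search.

\end{document}
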